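# Dimension-free bias of entropically regularized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizing an $n\times n$ semidefinite program (SDP) with diagonal constraint by the von Neumann entropy, at inverse temperature $\beta$, changes its value by at most $\beta^{-1}\log n$ per row. We show that the dimension drops out when the entries of the cost matrix have independent random signs. Their magnitudes, and hence the underlying graph, are arbitrary. If the rows have bounded Euclidean norm, the expected bias per row is $O(\beta^{-1}\log\beta)$, and this rate is optimal. Moreover, accuracy $\delta$ is attained by a feasible matrix of operator norm $\mathrm{poly}(1/\delta)$. The proof transports the top eigenspace of the regularized solution along a random gauge transformation. We give applications to spin glasses and to Max-Cut.

## 1 Introduction

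This paper concerns the semidefinite program (SDP) with diagonal constraint

$$
\begin{aligned}
\underset{X\in\mathbb R^{n\times n}}{\text{minimize}}\quad&\mathrm{Tr}[CX]\\
\text{subject to}\quad&X\succeq0,\quad \mathrm{diag}(X)=\mathbf 1.
\end{aligned}\tag{1.1}
$$

It is the Goemans–Williamson relaxation [8] of Max-Cut and of the ground state problem for Ising spin glasses.

Lindsey [13] solves (1.1) approximately by adding $\beta^{-1}$ times the von Neumann entropy and optimizing the dual with randomized trace estimates. The work grows with $\beta$, and in the experiments of [13] a fixed $\beta$ gives an approximation ratio that does not deteriorate with $n$. Cai and Lindsey [3] proved dimension-independent convergence rates for a related dual method.

The available bound on the *bias* of the regularization is nevertheless $\beta^{-1}\log n$ per row [3, Lemma 1]. The same logarithm appears in matrix multiplicative weights [1]. It arises from using an exact optimizer as a trial point, and that argument cannot give more. For a Gaussian orthogonal (GOE) cost matrix, every optimizer has rank of order $n^{2/5}$ [5], and so pays an entropy penalty of order $\log n$ per row.

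We ask when the logarithm is really present, and what replaces it otherwise. Our answer is that $\log n$ can be replaced by $O(\log\beta)$ as soon as the signs of the entries of $C$ are random. The graph may be a lattice, an expander, a complete graph or anything else. The bound depends on the magnitudes only through one moment, of any order $p>2$, of the Euclidean norms of the rows. Its dependence on both $\beta$ and $p$ is optimal up to an absolute constant. It fails for $p=2$, and it fails for independent entries that merely have mean zero.

The closest earlier results construct nearly optimal points of bounded operator norm for particular ensembles. Montanari and Sen [15] do so for the GOE and for random regular graphs. Musipatla, O'Donnell, Schramm and Wu [16] do so for randomly signed random lifts. Their constructions imply that a fixed temperature suffices in those models, but the proofs of near-optimality rely on knowing the edge of the spectrum. Fan and Montanari [7] construct local solutions within a constant factor of optimal on Erdős–Rényi graphs. Locality alone would not give our rate, since the resulting bound on the operator norm is exponential in the radius and grows with the degree.

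Our argument uses neither locality nor a limiting spectrum. The diagonal constraint forces the eigenvectors of the regularized solution with large eigenvalues to be delocalized. We move $C$ continuously to a conjugate $TCT$, where $T$ is a random diagonal sign matrix, and carry these eigenvectors along. Delocalization makes the outcome almost independent of $T$, yet the outcome changes sign when $T$ does. So there can be very few such eigenvectors. The argument is in the spirit of the flux insertion proofs of the Lieb–Schultz–Mattis theorem [12, 17, 10], with the transport performed by repeated projection as in the quantum Zeno effect [14].

Section 2 states the main bounds. Section 3 studies the response of the regularized solution to a change of cost, and Section 4 contains the transport argument. Section 5 proves sharpness, and Section 6 gives applications.

## 2 Bias of entropic regularization

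### 2.1 Setting

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. The matrix $C$ is symmetric. Its diagonal only shifts the objective, so we take it to be zero.

Let $\mathcal E$ be the feasible set of (1.1), and put

$$S(X)=\mathrm{Tr}[X\log X-X+I].$$

This is the regularizer of [13] plus the constant $n$. Each eigenvalue contributes a nonnegative amount, and on $\mathcal E$ we have $S(X)=\mathrm{Tr}[X\log X]\le n\log\|X\|$.

Let $v_\infty(C)$ be the value of (1.1). For $\beta>0$ and $\Lambda\ge1$ define

$$v_\beta(C)=\min_{X\in\mathcal E}\big\{\mathrm{Tr}[CX]+\beta^{-1}S(X)\big\},\qquad v^{\Lambda}(C)=\min_{X\in\mathcal E,\ X\preceq\Lambda I}\mathrm{Tr}[CX].$$

By duality [13], $v_\beta=\max g+n/\beta$, and the unique minimizer is $X_\beta$, where

$$g(\lambda)=\mathbf 1\cdot\lambda-\beta^{-1}\mathrm{Tr}\big[e^{-\beta(C-\mathrm{diag}(\lambda))}\big],\qquad X_\beta=e^{-\beta(C-\mathrm{diag}(\lambda^\star))}.\tag{2.1}$$

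Here $\lambda^\star$ maximizes $g$. The maximum is attained because $\mathrm{Tr}[e^H]\ge\sum_ie^{H_{ii}}$. The standard bias bound is

$$0\le\mathrm{Tr}[CX_\beta]-v_\infty\le v_\beta-v_\infty\le\beta^{-1}n\log n.\tag{2.2}$$

We call $C$ *randomly signed* if $C_{ij}=w_{ij}s_{ij}$, where the $s_{ij}$, $i<j$, are independent uniform signs, independent of the magnitudes $w_{ij}\ge0$. The magnitudes may be deterministic or random. Every matrix with independent, symmetrically distributed entries above the diagonal is of this form. Put

$$\sigma_p=\Big(\frac1n\sum_{i=1}^n\mathbb E\|Ce_i\|^p\Big)^{1/p},$$

and let $\sigma_\infty$ be the essential supremum of $\max_i\|Ce_i\|$.

### 2.2 Main bounds

In both theorems $C$ is randomly signed, $p\in(2,\infty]$, $q=1-2/p$, and $0<\sigma_p<\infty$.

**Theorem 1.** *For every $\beta>0$,*

$$\frac1n\,\mathbb E\big[\mathrm{Tr}[CX_\beta]-v_\infty\big]\ \le\ \frac1n\,\mathbb E[v_\beta-v_\infty]\ \lesssim\ \frac{\log(2+\beta\sigma_p)}{q\,\beta}.$$

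**Theorem 2.** *For every $\Lambda\ge1$,*

$$\frac1n\,\mathbb E\big[v^\Lambda-v_\infty\big]\ \lesssim\ \sigma_p\,\Lambda^{-q/336}.$$

*Remark 3.* The constants are not optimized and are too large to guide a practical choice of $\beta$. Changing one sign changes each optimal value by at most $4w_{ij}$. Hence, for fixed $w$, the bounded differences inequality shows that the values fluctuate only on the scale $\|w\|_{\mathrm F}=\sqrt n\,\sigma_2$.

*Proof of Theorem 1 from Theorem 2.* Use $v_\beta\le v^\Lambda+\beta^{-1}n\log\Lambda$ with $\Lambda=(2+\beta\sigma_p)^{336/q}$. ∎

### 2.3 Perturbing the cost

We need a standard combination of Grothendieck's inequality with a union bound, as in [9].

**Proposition 4.** *If $X\succeq0$ and all $X_{ii}\le1$, then for every symmetric $M$,*

$$|\mathrm{Tr}[MX]|\le2\|M\|_{\infty\to1},\qquad|\mathrm{Tr}[MX]|\le2\|M\|_{\infty\to2}\sqrt{\mathrm{Tr}[X]}.$$

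*If $M$ is randomly signed with deterministic magnitudes $w$, then*

$$\mathbb E\|M\|_{\infty\to1}\lesssim\sqrt n\,\|w\|_{\mathrm F},\qquad\mathbb E\|M\|_{\infty\to2}^2\lesssim n\max_i\|we_i\|^2.$$

*Proof.* Grothendieck's inequality states that $|\sum M_{ij}\,x_i\cdot y_j|\le2\|M\|_{\infty\to1}$ for vectors $x_i,y_j$ of norm at most one. Applied to Gram vectors of $X$, it gives the first bound. For the second, normalize the vectors $x_i$ and apply it to $\mathrm{diag}(\sqrt{X_{ii}})M$.

For $y\in\{\pm1\}^n$, the form $x^\top My$ is a Rademacher sum whose squared coefficients add up to at most $2\sum_ix_i^2\|we_i\|^2$. Apply Hoeffding's inequality and take a union bound over $y$ and $x$. For the first norm $x$ ranges over $\{\pm1\}^n$. For the second it ranges over a $\frac12$-net of the unit sphere with at most $5^n$ points. ∎

## 3 Linear response

This section is deterministic. Fix $C$ and $\beta\ge1$, and write $X=X_\beta=e^H$ and $E_i=e_ie_i^\top$.

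### 3.1 The Kubo–Mori inner product

Let $(h_a,\psi_a)$ be orthonormal eigenpairs of $H$, and write $M_{ab}=\psi_a^\top M\psi_b$. For $f\in C^1(\mathbb R)$, the map $H\mapsto f(H)$ is $C^1$ with derivative

$$(\mathrm Df[M])_{ab}=f^{[1]}(h_a,h_b)\,M_{ab},\qquad f^{[1]}(x,y)=\int_0^1f'(ux+(1-u)y)\,du.$$

This is the Daleckii–Krein formula [2, Theorem V.3.3]. We use the same formula to define $\mathrm Df[M]$ for nonsymmetric $M$.

The Kubo–Mori inner product on symmetric matrices is $\langle M,M'\rangle_X=\mathrm{Tr}\big[M\,\mathrm D\exp[M']\big]$. Since the logarithmic mean is at most the arithmetic mean,

$$\|M\|_X^2\le\mathrm{Tr}[MXM].\tag{3.1}$$

The Gram matrix $G_{ij}=\langle E_i,E_j\rangle_X$ is positive definite and equals $-\beta^{-1}\nabla^2g(\lambda^\star)$. By the implicit function theorem, $H$ depends smoothly on $C$.

Let $\mathcal P$ be the orthogonal projection onto diagonal matrices for this inner product. When $C$ varies, $\dot H+\beta\dot C$ is diagonal by (2.1). Differentiating the constraint shows that $\dot H$ is orthogonal to all diagonal matrices. Hence

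$$\dot H=-\beta\,(\dot C-\mathcal P\dot C).\tag{3.2}$$

The next estimate is of Falk–Bruch type [6, 4].

**Proposition 5.** $\mathrm{Tr}[G^{-1}]\le n-\frac\beta2\mathrm{Tr}[CX]$.

*Proof.* Put $m_{ab}=(e^{h_a}+e^{h_b})/2$. For $V=\mathrm{diag}(v)$,

$$v_i=\mathrm{Tr}[VXE_i]=\sum_{a,b}m_{ab}V_{ab}\,\psi_a(i)\psi_b(i).$$

Since $(G^{-1})_{ii}=\max_{v\ne0}v_i^2/\|V\|_X^2$, the Cauchy–Schwarz inequality gives

$$(G^{-1})_{ii}\le\sum_{a,b}\frac{m_{ab}^2}{\exp^{[1]}(h_a,h_b)}\,\psi_a(i)^2\psi_b(i)^2.$$

With $y=(h_a-h_b)/2$, the fraction equals

$$m_{ab}\,y\coth y\le m_{ab}(1+y\tanh y)=m_{ab}+\tfrac14(h_a-h_b)(e^{h_a}-e^{h_b}).$$

Therefore $(G^{-1})_{ii}\le1+\frac12\big((HX)_{ii}-H_{ii}\big)=1-\frac\beta2(CX)_{ii}$. Sum over $i$. ∎

### 3.2 Spectral cutoffs

Fix a level $L\ge0$ and an integer $k\ge1$. Put $\varepsilon=e^{-L}$, and let $\Pi$ be the spectral projector of $H$ onto $[L,\infty)$, so that $\Pi\preceq\varepsilon X$.

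A *ramp* is a $C^1$ function $f$ that rises from $0$ to $1$ on an interval $[x_0,x_0+1/k]$ with $x_0\ge L+1$, and whose derivative is the symmetric tent function of height $2k$ supported on that interval. A real or complex $n\times n$ matrix $A$ is *thin* if

$$\|A\|\le1,\qquad\|A\|_{\mathrm F}^2\le\varepsilon n.$$

Multiplying by a contraction preserves thinness. For a ramp $f$, both $\Pi$ and $f(H)$ are thin, and

$$\|f(H)y\|^2\le\|\Pi y\|^2\le\varepsilon\,y^\top Xy.\tag{3.3}$$

Ramps also satisfy

$$f^{[1]}(x,y)^2\le\varepsilon\exp^{[1]}(x,y)\cdot\begin{cases}6k^2&\text{for all }x,y,\\2&\text{if }\min(x,y)<L.\end{cases}\tag{3.4}$$

To see this, let $t=x-y\ge0$. The left side vanishes unless $x\ge L+1$. In that case $\varepsilon\exp^{[1]}(x,y)\ge1/(1+t)$ and $0\le f^{[1]}(x,y)\le\min(2k,1/t)$. If also $y<L$, then $t\ge1$.

We now bound the response of $f(H)$ to changing one row and column of $C$ at a time.

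**Proposition 6.** *Let $R\in\mathbb R^{n\times n}$ have columns $r_i$ with $\|r_i\|\le1$. Put $M_i=e_ir_i^\top+r_ie_i^\top$ and*

$$\Gamma=n+\sum_i(r_i^\top Xr_i)^2+\|R^\top R\|_{\mathrm F}^2+\beta^{-1}\mathrm{Tr}[G^{-1}].$$

*For every ramp $f$ and all real thin $A,B$,*

$$\sum_i\big\|A\,\mathrm Df[M_i-\mathcal PM_i]\,B\big\|_{\mathrm F}^2\lesssim\beta k^2\varepsilon^{5/4}\,\Gamma.$$

*Remark 7.* Below, $\Gamma$ will have expectation $O(n)$. What matters is that $\varepsilon^{5/4}n$ is much smaller than the trivial bound $\varepsilon n$ on the rank of $\Pi$.

*Proof.* Write $\Phi(M)=A\,\mathrm Df[M]\,B$. We treat $M_i$ and $\mathcal PM_i$ separately.

*The direct term.* A tent function centered at zero has nonnegative Fourier transform. Hence $f'(x)=\int e^{\mathrm itx}\,\nu(dt)$ for a complex measure $\nu$ of total variation $2k$. Also $\mathrm Df$ annihilates $(I-\Pi)M(I-\Pi)$. With $U=e^{\mathrm ituH}$ and $U'=e^{\mathrm it(1-u)H}$, it follows that

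$$\Phi(M)=\int\!\!\int_0^1AU\big(\Pi M+(I-\Pi)M\Pi\big)U'B\;du\,\nu(dt).$$

For $M=yz^\top$, the integrand has Frobenius norm at most

$$\|\Pi y\|\,\|B^\top U'z\|+\|AU(I-\Pi)y\|\,\|\Pi z\|.$$

The matrices $B^\top U'$ and $AU(I-\Pi)$ are thin. For families of vectors $y=(y_i)$ and $z=(z_i)$, Minkowski's inequality therefore gives

$$\sum_i\|\Phi(y_iz_i^\top)\|_{\mathrm F}^2\le8k^2\big(\omega(y,z)+\omega(z,y)\big),\qquad\omega(y,z)=\sup_{F\text{ thin}}\sum_i\|\Pi y_i\|^2\|Fz_i\|^2.$$

For $y_i=z_i=e_i$, (3.3) gives $\omega\le\varepsilon^2n$. Thus

$$\sum_i\|\Phi(E_i)\|_{\mathrm F}^2\le16k^2\varepsilon^2n.\tag{3.5}$$

Now let $y,z$ be the families $(e_i)$ and $(r_i)$, in either order. For thin $F$,

$$\sum_i\|Fz_i\|^4\le\sum_i\|Fz_i\|^2\le\|F^*F\|_{\mathrm F}\Big\|\sum_iz_iz_i^\top\Big\|_{\mathrm F}\le\varepsilon^{1/2}\Gamma.$$

By (3.3), $\sum_i\|\Pi y_i\|^4\le\varepsilon^2\Gamma$. So $\omega(y,z)\le\varepsilon^{5/4}\Gamma$ by Cauchy–Schwarz, and

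$$\sum_i\|\Phi(M_i)\|_{\mathrm F}^2\lesssim k^2\varepsilon^{5/4}\Gamma.$$

*The diagonal term.* Let $Q$ be the Gram matrix of the $\Phi(E_i)$ for the Frobenius inner product, and put $Z=G^{-1/2}QG^{-1/2}$. By (3.4), $\|\Phi(M)\|_{\mathrm F}^2\le6k^2\varepsilon\|M\|_X^2$ for symmetric $M$. Hence $0\preceq Z\preceq6k^2\varepsilon I$. Since $\mathrm{Tr}[ZG]=\mathrm{Tr}[Q]$ is bounded by (3.5),

$$\mathrm{Tr}[Z]\le\sqrt{\mathrm{Tr}[ZG]\,\mathrm{Tr}[ZG^{-1}]}\lesssim\beta^{1/2}k^2\varepsilon^{3/2}\Gamma.$$

Consequently

$$\|Z\|_{\mathrm F}\le\sqrt{6k^2\varepsilon\,\mathrm{Tr}[Z]}\lesssim\beta^{1/4}k^2\varepsilon^{5/4}\Gamma^{1/2}.$$

Define a matrix $J$ by $\mathcal PM_i=\mathrm{diag}(G^{-1/2}Je_i)$. For $c\in\mathbb R^n$, (3.1) gives

$$\begin{aligned}\|Jc\|^2=\Big\|\mathcal P\sum_ic_iM_i\Big\|_X^2&\le\big\|X^{1/2}\big(\mathrm{diag}(c)R^\top+R\,\mathrm{diag}(c)\big)\big\|_{\mathrm F}^2\\&\le2c^\top(X\odot R^\top R)\,c+2\sum_ic_i^2\,r_i^\top Xr_i,\end{aligned}$$

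where $\odot$ is the entrywise product. The Frobenius norm is monotone on positive semidefinite matrices, and $|X_{ij}|\le1$. Therefore $\|J^\top J\|_{\mathrm F}\le4\Gamma^{1/2}$, and

$$\sum_i\|\Phi(\mathcal PM_i)\|_{\mathrm F}^2=\mathrm{Tr}[ZJJ^\top]\le\|Z\|_{\mathrm F}\|J^\top J\|_{\mathrm F}\lesssim\beta^{1/4}k^2\varepsilon^{5/4}\Gamma.$$

Combining the two terms proves the claim. ∎

## 4 Gauge transport

### 4.1 A smooth model

Let $\mathbb T=\mathbb R/2\mathbb Z$, with its uniform probability measure. For each $\ell\ge1$ choose a smooth square wave $\phi_\ell:\mathbb T\to[-1,1]$, positive on $(0,1)$, such that

$$\phi_\ell(t+1)=-\phi_\ell(t),\qquad|\phi_\ell'|\le3\ell,\qquad\mathbb P(|\phi_\ell|<1)\le1/\ell.$$

Fix deterministic magnitudes with $\max_i\|we_i\|\le1$. Let $\theta_{ij}=\theta_{ji}$, $i<j$, be independent and uniform on $\mathbb T$, and put

$$C(\theta)_{ij}=w_{ij}\,\phi_\ell(\theta_{ij}).$$

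Conditionally on $\theta$ modulo $1$, this matrix is randomly signed with magnitudes at most $w_{ij}$. Let $H(\theta)=\log X_\beta(C(\theta))$.

**Proposition 8.** *For all $\beta\ge\ell$ and $L\ge0$, the number $N(L)$ of eigenvalues of $H(\theta)$ in $[L,\infty)$ satisfies*

$$\mathbb E\,N(L)\lesssim\beta^5e^{-29L/28}\,n.$$

The constraint alone gives $N(L)\le e^{-L}n$, which would allow the large eigenvalues of $X_\beta$ to carry all of its trace. Sections 4.2 and 4.3 prove the proposition, with $L,\varepsilon,k$ as in Section 3.2.

### 4.2 Averaged response

Let $\xi_{ij}=\xi_{ji}$ be independent uniform signs, independent of $\theta$. Write $\partial_{ij}=\partial/\partial\theta_{ij}$. For fixed $\tau\in[-1,1]^n$ put

$$\nabla_i=\sum_{j\ne i}\xi_{ij}\tau_j\,\partial_{ij}.$$

We claim that for every ramp $f$,

$$\mathbb E\sup_{A,B\text{ real thin}}\ \sum_i\|A\,(\nabla_if(H))\,B\|_{\mathrm F}^2\lesssim\beta^5k^2\varepsilon^{5/4}n,\tag{4.1}$$

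$$\mathbb E\sum_{i<j}\|\partial_{ij}f(H)\|_{\mathrm F}^2\lesssim\beta^5\big(\varepsilon+k^2\varepsilon^{5/4}\big)n.\tag{4.2}$$

For (4.1), set $r_i(i)=0$ and $r_i(j)=\xi_{ij}\tau_jw_{ij}\phi_\ell'(\theta_{ij})/(3\beta)$ for $j\neq i$. Then $|r_i(j)|\le w_{ij}$, and (3.2) gives

$$\nabla_if(H)=-3\beta^2\,\mathrm Df[M_i-\mathcal PM_i].$$

By Proposition 6 it suffices to show $\mathbb E\,\Gamma\lesssim n$. Since $X$ does not depend on $\xi$, expanding the fourth moment of a Rademacher sum gives

$$\mathbb E_\xi(r_i^\top Xr_i)^2\le3\Big(\sum_jw_{ij}^2X_{jj}\Big)^2\le3.$$

For $i\ne l$, the products $\xi_{ij}\xi_{lj}$ with $j\notin\{i,l\}$ are orthonormal. Hence

$$\mathbb E\|R^\top R\|_{\mathrm F}^2\le n+\sum_{i,l,j}w_{ij}^2w_{lj}^2\le2n.$$

Finally, $\beta^{-1}\mathbb E\,\mathrm{Tr}[G^{-1}]\lesssim n$ by Propositions 4 and 5. This proves (4.1).

For (4.2), take $\tau=\mathbf 1$ and $A=B=\Pi$ in (4.1). The average over $\xi$ of the sum is then $2\sum_{i<j}\|\Pi(\partial_{ij}f(H))\Pi\|_{\mathrm F}^2$. By (3.4), (3.2) and (3.1), the other blocks of $\partial_{ij}f(H)$ have total squared norm at most

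$$2\varepsilon\|\partial_{ij}H\|_X^2\le2\varepsilon\beta^2\,\mathrm{Tr}\big[X(\partial_{ij}C)^2\big]\le36\,\varepsilon\beta^4w_{ij}^2.$$

Summing over $i<j$ proves (4.2).

### 4.3 The transport matrix

Let $\alpha$ be uniform on $\mathbb T^n$ and independent of $(\theta,\xi)$. Put

$$\tau_i=\phi_k(\alpha_i),\qquad\bar\tau_i=\mathrm{sign}(\tau_i),\qquad T=\mathrm{diag}(\tau),\qquad\bar T=\mathrm{diag}(\bar\tau).$$

Define a path of angles by

$$\theta^{(m)}_{ij}=\theta_{ij}+\frac mk\,\xi_{ij}\frac{1-\tau_i\tau_j}2\quad(0\le m\le k),\qquad\theta^{(k+1)}_{ij}=\theta_{ij}+\xi_{ij}\frac{1-\bar\tau_i\bar\tau_j}2,$$

and let $H_m=H(\theta^{(m)})$. The path has two useful properties.

1. Any translate of $\theta$ by a function of $(\alpha,\xi)$ is uniform and independent of $(\alpha,\xi)$.
2. We have $C(\theta^{(k+1)})=\bar TC(\theta)\bar T$. Conjugation by $\bar T$ preserves $\mathcal E$ and $S$, so $H_{k+1}=\bar TH_0\bar T$.

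For $0\le l\le2k+2$, let $f_l$ be the ramp with $x_0=L+5-l/k$. These ramps are nested, in the sense that $f_{l+1}=1$ wherever $f_l>0$. Define

$$P_m=f_{2m}(H_m),\qquad V_m=P_m\cdots P_1P_0\qquad(0\le m\le k+1),$$

and the *transport matrix*

$$W=f_{2k+2}(H_0)\,T\,V_k.$$

*The matrix $W$ is small.* The shift $\alpha\mapsto\alpha+\mathbf 1$ changes the sign of $\tau$ and fixes every $\theta^{(m)}$. It therefore changes the sign of $W$, so $W$ has mean zero in $\alpha$. The Poincaré inequality on the torus gives

$$\mathbb E\|W\|_{\mathrm F}^2\le\pi^{-2}\,\mathbb E\sum_i\|\partial_{\alpha_i}W\|_{\mathrm F}^2.$$

With $A_m=f_{2k+2}(H_0)\,T\,P_k\cdots P_{m+1}$, the product rule gives

$$\partial_{\alpha_i}W=\phi_k'(\alpha_i)\Big[f_{2k+2}(H_0)\,E_i\,V_k-\sum_{m=1}^k\frac m{2k}\,A_m\,\big(\nabla_if_{2m}(H)\big)(\theta^{(m)})\,V_{m-1}\Big].$$

By (3.3), the squared norms of the first term in the bracket sum over $i$ to at most $\varepsilon\|V_k\|_{\mathrm F}^2\le\varepsilon^2n$.

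In each of the other $k$ terms, $A_m$ and $V_{m-1}$ are thin and do not depend on $i$. Given $\alpha$, the pair $(\theta^{(m)},\xi)$ has the law of $(\theta,\xi)$ by property 1. So (4.1) applies, and the supremum there allows $A_m$ and $V_{m-1}$ to depend on all the variables.

We lose a factor $9k^2$ from $(\phi_k')^2$ and a factor $(k+1)^2$ from the number of terms. Thus

$$\mathbb E\|W\|_{\mathrm F}^2\lesssim\beta^5k^6\varepsilon^{5/4}n.\tag{4.3}$$

By property 2, $f_{2k+2}(H_0)\bar TV_k=\bar TV_{k+1}$. By (3.3), it follows that

$$\|W-\bar TV_{k+1}\|_{\mathrm F}^2\le\|f_{2k+2}(H_0)(T-\bar T)\|_{\mathrm F}^2\le\varepsilon\,\#\{i:|\tau_i|<1\}.$$

The right side has expectation at most $\varepsilon n/k$. With (4.3) this gives

$$\mathbb E\|V_{k+1}\|_{\mathrm F}^2\lesssim\beta^5k^6\varepsilon^{5/4}n+\varepsilon n/k.\tag{4.4}$$

*Little is lost along the path.* Fix $0\le m\le k$, and put $f=f_{2m+1}$ and $P^\perp=(I-P_{m+1}^2)^{1/2}$. Nesting gives $f(H_m)P_m=P_m$ and $P^\perp f(H_{m+1})=0$. Hence

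$$P^\perp V_m=P^\perp\big(f(H_m)-f(H_{m+1})\big)V_m,$$

and so

$$\|V_m\|_{\mathrm F}^2-\|V_{m+1}\|_{\mathrm F}^2=\|P^\perp V_m\|_{\mathrm F}^2\le\|f(H_{m+1})-f(H_m)\|_{\mathrm F}^2.$$

Write $\theta^{(m+1)}_{ij}-\theta^{(m)}_{ij}=\xi_{ij}\delta_{ij}$, where $\delta_{ij}$ depends only on $\alpha$. Integrate the derivative of $f(H)$ along this segment. By property 1, each point of the segment is uniform and independent of $(\alpha,\xi)$, so averaging over $\xi$ removes the cross terms. Jensen's inequality then gives

$$\mathbb E\|f(H_{m+1})-f(H_m)\|_{\mathrm F}^2\le\sum_{i<j}\mathbb E[\delta_{ij}^2]\ \mathbb E\|\partial_{ij}f(H)\|_{\mathrm F}^2.$$

For $m<k$ we have $\delta_{ij}^2\le k^{-2}$. For $m=k$ we have $|\delta_{ij}|\le1$, and $\delta_{ij}\ne0$ with probability at most $2/k$. Summing over $m$ and using (4.2),

$$\mathbb E\|V_0\|_{\mathrm F}^2-\mathbb E\|V_{k+1}\|_{\mathrm F}^2\lesssim k^{-1}\beta^5\big(\varepsilon+k^2\varepsilon^{5/4}\big)n.\tag{4.5}$$

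*Proof of Proposition 8.* Since $f_0=1$ on $[L+6,\infty)$, we have $N(L+6)\le\|V_0\|_{\mathrm F}^2$. Adding (4.4) and (4.5) gives

$$\mathbb E\,N(L+6)\lesssim\beta^5\varepsilon n\,\big(k^{-1}+k^6\varepsilon^{1/4}\big).$$

Take $k=\lceil\varepsilon^{-1/28}\rceil$. This proves the claim for levels at least $6$. For lower levels it follows from $N\le n$. ∎

### 4.4 Proof of Theorem 2

*The smooth model.* Summing Proposition 8 over the levels $L,L+1,\dots$ gives, for $\beta\ge\ell$,

$$\mathbb E\sum_{a:\,h_a\ge L}e^{h_a}\lesssim n\min\{1,\beta^5e^{-L/28}\}.\tag{4.6}$$

Integrating over $L\ge0$ yields $\mathbb E\,S(X_\beta)\lesssim n\log(2\beta)$.

Using $X_{2\beta}$ as a trial point gives $v_\beta-v_{2\beta}\le S(X_{2\beta})/(2\beta)$. Also $v_\beta\to v_\infty$ as $\beta\to\infty$, by (2.2). Summing over $\beta=\ell,2\ell,4\ell,\dots$, we obtain for the cost $C(\theta)$

$$\mathbb E[v_\ell-v_\infty]\lesssim n\ell^{-1}\log(2\ell)\lesssim n\ell^{-1/2}.$$

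Now take $\beta=\ell$, and let $X_>$ be the part of the spectral decomposition of $X_\ell$ with eigenvalues at least $\ell^{168}$. By (4.6), $\mathbb E\,\mathrm{Tr}[X_>]\lesssim n/\ell$. Proposition 4 and Cauchy–Schwarz give

$$\mathbb E\,|\mathrm{Tr}[C(\theta)X_>]|\lesssim n\ell^{-1/2}.$$

Replace $X_>$ by its diagonal part inside $X_\ell$. The new matrix lies in $\mathcal E$ and has norm at most $\Lambda:=2\ell^{168}$. Its cost is at most $v_\ell+|\mathrm{Tr}[C(\theta)X_>]|$, because $C(\theta)$ has zero diagonal. Hence

$$\mathbb E\big[v^\Lambda(C(\theta))-v_\infty(C(\theta))\big]\lesssim n\ell^{-1/2}.$$

*Bounded rows.* Couple $C$ to the smooth model by taking $s_{ij}=\mathrm{sign}\,\phi_\ell(\theta_{ij})$. The difference $C-C(\theta)$ is randomly signed, and its expected squared Frobenius norm is at most $n/\ell$. By Proposition 4, replacing $C(\theta)$ by $C$ changes $v^\Lambda$ and $v_\infty$ by $O(n\ell^{-1/2})$ in expectation.

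This proves the theorem when $p=\infty$, $w$ is deterministic with rows of norm at most one, and $\Lambda\ge2$. For $1\le\Lambda<2$, use $X=I$ and $\mathbb E|v_\infty|\lesssim n$. Scaling and conditioning on $w$ complete the case $p=\infty$.

*Finite $p$.* Set to zero every row and column of $C$ with norm greater than $t$. The deleted part is randomly signed, with expected squared Frobenius norm at most $2n\sigma_p^pt^{2-p}$. Apply the case $p=\infty$ to what remains and Proposition 4 to the deleted part. This gives

$$\frac1n\mathbb E[v^\Lambda-v_\infty]\lesssim t\Lambda^{-1/336}+\sigma_p(t/\sigma_p)^{1-p/2}.$$

For $t=\sigma_p\Lambda^{1/(168p)}$, both terms equal $\sigma_p\Lambda^{-q/336}$. ∎

## 5 Sharpness

Comparing $X_\beta$ with $I$ shows that, for every cost matrix,

$$\|X_\beta\|\big(\log\|X_\beta\|-1\big)\le S(X_\beta)\le\beta\,|v_\infty|.\tag{5.1}$$

We apply this to problems whose nearly optimal points must have a large eigenvalue.

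### 5.1 The rate and the moment condition

**Proposition 9.** *Fix $p\in(2,\infty]$. For every sufficiently large $t$, there are randomly signed matrices of arbitrarily large dimension for which, at $\beta=t/\sigma_p$,*

$$\frac1n\big(\mathrm{Tr}[CX_\beta]-v_\infty\big)\ge\frac{\log(\beta\sigma_p)}{17\,q\,\beta}.$$

*Moreover, for every $n>120$ there is a randomly signed matrix with $\sigma_2\le\sqrt2$ for which the left side is at least $1/2$ whenever $\beta\le\frac1{16}\log(n-1)$.*

*Proof.* Take a star with $d=n-1\ge120$ leaves, unit magnitudes and any signs. Then $v_\infty=-2d$ and $\sigma_2\le\sqrt2$. On $\mathcal E$, Cauchy–Schwarz gives $|\mathrm{Tr}[CX]|\le2\sqrt{d\|X\|}$.

If $\mathrm{Tr}[CX_\beta]\le-d$, then $\|X_\beta\|\ge d/4$, and (5.1) forces $\beta>\frac1{16}\log d$. So for $\beta\le\frac1{16}\log d$ the bias exceeds $d\ge n/2$. This is the second assertion.

For $p>2$ the star has $\sigma_p\sim d^{q/2}$. Choose the least $d$ with $\frac1{16}\sigma_p\log d\ge t$. Then $\beta\le\frac1{16}\log d$, so the bias per row is at least $1/2$. As $t\to\infty$ we have $\beta\sim\frac1{16}\log d$ and $\log t\sim\frac q2\log d$. The right side of the claimed inequality therefore tends to $8/17<1/2$.

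Disjoint copies of the star give arbitrarily large dimension, since $X_\beta$ is then block diagonal by (2.1). ∎

### 5.2 Mean zero is not enough

**Proposition 10.** *Let $A$ be the adjacency matrix of the Erdős–Rényi graph $G(n,1.1/n)$, and let $C=\mathbb EA-A$. There is $c>0$ such that, with probability tending to one,*

$$\mathrm{Tr}[CX_\beta]-v_\infty\ge cn\qquad\text{for all }\beta\le c\log n.$$

*Remark 11.* Here the entries above the diagonal are independent with mean zero, and $\sigma_4=O(1)$. So the sign symmetry in Theorem 1 cannot be replaced by centering.

*Proof.* All statements below hold with probability tending to one. If $\mathcal L$ is the graph Laplacian, then on $\mathcal E$,

$$\mathrm{Tr}[CX]=\mathrm{Tr}[\mathcal LX]+\frac{1.1}n\mathbf 1^\top X\mathbf 1-\mathrm{Tr}[\mathcal L]-1.1.$$

In particular $|v_\infty|\le2n$.

The giant component has fewer than $n/2$ vertices, and every other component has $O(\log n)$. So some $x\in\{\pm1\}^n$ is constant on components and has $|\mathbf 1\cdot x|=O(\log n)$. Comparing with $xx^\top$ gives

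$$\mathrm{Tr}[CX_\beta]-v_\infty\ge\mathrm{Tr}[\mathcal LX_\beta]-o(1).$$

By [11, Corollary 1], there is a constant $\gamma>0$ such that the graph contains an induced subgraph of bounded degree, with vertex expansion at least $\gamma$, on a set $U$ of at least $\gamma n$ vertices. Cheeger's inequality gives $\mathcal L\succeq\gamma'(I_U-uu^\top)$ for a constant $\gamma'>0$. Here $I_U$ is the coordinate projector and $u$ is the normalized indicator of $U$. Hence

$$\mathrm{Tr}[\mathcal LX_\beta]\ge\gamma'(\gamma n-\|X_\beta\|).$$

For $\beta\le\frac\gamma8\log n$ and large $n$, (5.1) gives $\|X_\beta\|\le\gamma n/2$. The claim follows. ∎

## 6 Applications

### 6.1 Rounding for spin glasses

Consider unit couplings with random signs on any graph with degrees between $1$ and $\Delta$. A configuration $x\in\{\pm1\}^n$ satisfies $\frac14(\sum_{i,j}w_{ij}-x^\top Cx)$ edges, and the best configuration satisfies at least $n/4$.

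As in [13], round by $x=\mathrm{sign}(X_\beta^{1/2}z)$, with $z$ standard Gaussian. The Goemans–Williamson inequality [8] states that $\mathbb E_z[1\pm x_ix_j]\ge0.878\,(1\pm(X_\beta)_{ij})$. With Theorem 1, it shows that the expected number of satisfied edges is at least

$$0.878-O\big(\beta^{-1}\log(2+\beta\Delta)\big)$$

times the expected optimum. For spin glasses, a fixed temperature thus gives a fixed approximation ratio, uniformly over graphs and sizes.

### 6.2 Soft modes of the dual certificate

Let $\lambda$ maximize $\mathbf 1\cdot\lambda$ subject to $C-\mathrm{diag}(\lambda)\succeq0$. This is the dual of (1.1). Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $C-\mathrm{diag}(\lambda)$.

**Proposition 12.** *Under the assumptions of Theorem 2, for $1\le m\le n/2$,*

$$\mathbb E\,\mu_m\lesssim\sigma_p\,(m/n)^{q/336}.$$

*Remark 13.* The number of small eigenvalues of the optimal certificate therefore obeys a power law lower bound. The exponent does not depend on the dimension or growth rate of the graph.

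*Proof.* Take $\Lambda=n/(2m)$, and let $X$ attain $v^\Lambda$. At most half of its trace lies on the first $m$ eigenvectors of $C-\mathrm{diag}(\lambda)$. By strong duality,

$$v^\Lambda-v_\infty=\mathrm{Tr}[(C-\mathrm{diag}(\lambda))X]\ge n\mu_m/2.$$

Apply Theorem 2. ∎

### 6.3 Max-Cut on sparse random graphs

The Max-Cut experiments of [13] use unsigned Erdős–Rényi graphs, to which Theorem 1 does not apply directly. The theorem still identifies what a fixed temperature computes there. We take the cost to be the adjacency matrix without dividing by $n$, so that $\beta$ is normalized as in [3].

**Proposition 14.** *Fix $d,\beta>0$. Let $A$ be the adjacency matrix of $G(n,d/n)$, and let $A^\pm$ be a random signing of it. Then*

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\,\big|\mathrm{Tr}[AX_\beta(A)]-v_\infty(A^\pm)\big|\lesssim\frac{\log(2+\beta\sqrt{d+1})}\beta.$$

*Remark 15.* As $n\to\infty$ and then $\beta\to\infty$, the regularized Max-Cut program returns the SDP value of the spin glass on the same graph. We do not decide here whether this equals $v_\infty(A)$ up to $o(n)$.

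*Proof.* We first show that $\mathbb E|v_\beta(A)-v_\beta(A^\pm)|=o(n)$. Deleting all edges at vertices of degree greater than $\Delta$ changes either value by at most $2n(d+1)^2/\Delta$ in expectation. So it suffices to treat the graph that remains, for each fixed $\Delta$.

For either signing, write $X_\beta=X=e^H$. Jensen's inequality gives

$$H_{ii}\le\log X_{ii}=0,\qquad0=X_{ii}\log X_{ii}\le(HX)_{ii}\le H_{ii}+\beta\Delta.$$

Both dual maximizers therefore lie in $[-\Delta,0]^n$. On this box, the exponential in (2.1) can be replaced by a polynomial of degree $r$ independent of $n$, with arbitrarily small error in operator norm.

Suppose the ball of radius $r$ about a vertex is a tree. Then the diagonal entry of the polynomial at that vertex does not depend on the signs, since closed walks cross each edge an even number of times. The expected number of other vertices is $o(n)$. Hence the two dual objectives differ by $o(n)$ in expectation, uniformly on the box, which proves the first claim.

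Finally, using $X_\beta$ as a trial point at inverse temperature $2\beta$ gives

$$2v_{2\beta}(A)-v_\beta(A)\le\mathrm{Tr}[AX_\beta(A)]\le v_\beta(A).$$

Replace $A$ by $A^\pm$ in the outer terms, at a cost $o(n)$. Each then lies within $v_\beta(A^\pm)-v_\infty(A^\pm)$ of $v_\infty(A^\pm)$. Apply Theorem 1 with $p=4$ and $\sigma_4\le\sqrt{d+1}$. ∎
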